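\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Truncation Proof of the Safety--Utility Impossibility\\for Self-Improving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little is needed to show that a cautious classifier has finite total utility? Scrivens proved that false acceptance rates $\delta_n = O(n^{-p})$ with $p>1$ force $\sum \TPR_n < \infty$ whenever the safe and unsafe distributions have finite R\'{e}nyi divergence of some order $\alpha > p/(p-1)$. That proof sums a per-step bound obtained from H\"{o}lder's inequality.

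\textbf{Truncation proof} (Theorem~\ref{thm:main}): We prove the full theorem from one case distinction and the fact that at most $w$ positive integers lie below a number $w \ge 0$. The argument uses no H\"{o}lder inequality, convexity, Neyman--Pearson lemma or optimization. For every risk schedule it gives
\[
\sum_n \TPR_n \;\le\; \sum_n n^{1/(\alpha-1)}\,\delta_n + e^{(\alpha-1)D_\alpha}.
\]

\textbf{Schedule-optimality} (Theorem~\ref{thm:sharp}): Among nonincreasing schedules, convergence of the series on the right is also necessary for the impossibility to hold for all pairs with $D_\alpha<\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that modifies itself needs a gate to screen its proposed changes. Suppose that the gate used at step~$n$ admits an unsafe change with probability $\delta_n$ and a safe change with probability $\TPR_n$. Scrivens~\cite{scrivens} introduced the \textbf{dual conditions} $\sum \delta_n < \infty$ and $\sum \TPR_n = \infty$, which ask for finite total risk together with unending improvement. The main result of that paper, its Theorem~1, says that classifiers cannot meet both conditions when the risk decays like a power and a suitable R\'{e}nyi divergence is finite.

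The original proof bounds each $\TPR_n$ by a fractional power of $\delta_n$, using the divergence anew at every step. We use the divergence once, for all steps together. An input with a given likelihood ratio exceeds a rising threshold only finitely often. For the right thresholds, the expected number of exceedances is at most the moment that defines the divergence.

\subsection{Contributions}

\textbf{Core result:}
\begin{enumerate}[leftmargin=*]
  \item \textbf{Truncation proof} (Theorem~\ref{thm:main}): A two-step proof of \cite[Theorem~1]{scrivens}, with the same hypotheses and conclusion, directly from the definitions. It is compared with the earlier proofs in \S\ref{sec:comparison}.
\end{enumerate}

\textbf{Tightness} (not used in the core result):
\begin{enumerate}[resume,leftmargin=*]
  \item \textbf{Schedule-optimality} (Theorem~\ref{thm:sharp}): The same two steps cover every nonincreasing schedule for which $D_\alpha<\infty$ implies bounded utility. Some of these schedules cannot be reached by summing the per-step bound.
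\end{enumerate}

\subsection{Related Work}

The model and the theorem are due to Scrivens~\cite{scrivens}, and reappear in~\cite{companion}. The per-step bound used there is a standard change-of-measure inequality. It follows from H\"{o}lder's inequality, or from data processing for R\'{e}nyi divergence~\cite{erven}; Liu, Fan and G\"{u}nd\"{u}z~\cite{liu} develop the latter route systematically. The closest argument to ours is the counting proof of \cite[Theorem~4]{scrivens}, which also turns a sum of tail probabilities into an expected number of threshold crossings. Its thresholds are those of the Neyman--Pearson tests. They depend on the distributions, and the expected count then requires a separate integrability argument.

\textbf{Origin of the ingredients.} Both of our steps are classical. Splitting an event according to the size of the likelihood ratio gives the strong converse lemma of hypothesis testing; see~\cite{ppv} and \cite[Eq.~(2)]{liu}. Truncating at level $n$ at time $n$, and bounding the total error by a first moment, is the opening move in the usual proof of Kolmogorov's strong law~\cite[\S2.4]{durrett}. Our contribution is to combine them for this theorem.

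\textbf{Weighted summability.} Estrada and H\"{o}gele~\cite{estrada} relate weighted sums of probabilities to moments of the number of events that occur. Theorem~\ref{thm:sharp} amounts to this relation for nested events together with $L^p$ duality, which we make explicit through the Abel--Dini series~\cite{knopp}.

\section{Problem Setup}
\label{sec:setup}

\textbf{Notation.} We keep the setting of~\cite{scrivens}.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning \\
\midrule
$P^+,\ P^-$ & Feature distributions on $\R^k$ of safe and unsafe changes, with $P^+ \ll P^-$ \\
$L$ & Likelihood ratio $dP^+/dP^-$ \\
$A_n$ & Measurable set accepted by the classifier at step $n$ \\
$\delta_n,\ \TPR_n$ & $P^-(A_n)$ and $P^+(A_n)$ \\
\bottomrule
\end{tabular}
\end{center}

For $1<\alpha<\infty$, the R\'{e}nyi divergence $D_\alpha = D_\alpha(P^+\|P^-)$ is defined by
\begin{equation}
\label{eq:renyi}
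e^{(\alpha-1)D_\alpha} = \int L^{\alpha}\,dP^- = \E_{P^+}\!\left[L^{\alpha-1}\right].
\end{equation}
It suffices to consider finite orders: $D_\infty<\infty$ means that $L$ is essentially bounded, and then every $D_\alpha$ is finite. Randomized classifiers are covered by appending their independent random seed to the input, which leaves $L$ unchanged.

\section{The Classification Impossibility}

\subsection{Truncation Bound (Theorem~1)}

\begin{theorem}[Safety--Utility Impossibility; Scrivens~\cite{scrivens}]
\label{thm:main}
Fix $c>0$ and $p>1$. Assume that $P^+ \ll P^-$ and that $D_\alpha(P^+\|P^-)<\infty$ for some $\alpha > p/(p-1)$. Every sequence of classifiers with $\delta_n \le c/n^p$ satisfies $\sum_{n=1}^\infty \TPR_n < \infty$.
\end{theorem}

\begin{proof}
Put $W = L^{\alpha-1}$ and $s = 1/(\alpha-1)$. The condition on $\alpha$ says that $s<p-1$.

\textbf{Step~1 (Split).} Where $W \le n$, the density $L=dP^+/dP^-$ is at most $n^s$. Hence
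\[
\TPR_n \le n^s \delta_n + P^+(W > n).
\]

\textbf{Step~2 (Sum).} At most $W$ positive integers lie below $W$, that is, $\sum_n \mathbf{1}_{\{W>n\}} \le W$. Therefore
\begin{equation}
\label{eq:main}
\boxed{\;\sum_{n=1}^\infty \TPR_n \;\le\; \sum_{n=1}^\infty n^s\delta_n + \E_{P^+}[W]\;}
\end{equation}
The series on the right is at most $c\sum n^{s-p}<\infty$, and the expectation is finite by~\eqref{eq:renyi}.
\end{proof}

\textbf{Scope of the proof.} The power law entered only in the last sentence. Inequality~\eqref{eq:main} holds for all schedules and all $1<\alpha<\infty$, so utility is bounded whenever $D_\alpha<\infty$ and $\sum n^{1/(\alpha-1)}\delta_n<\infty$.

\begin{remark}[Beyond per-step bounds]
Let $\alpha=2$ and $\delta_n = (n\ln n)^{-2}$ for $n\ge2$. Then $\sum n\delta_n<\infty$, so~\eqref{eq:main} gives bounded utility whenever $D_2<\infty$. The H\"{o}lder bound at this order is a constant times $\sqrt{\delta_n} = 1/(n\ln n)$, whose sum diverges.

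No sharper bound of the form $\TPR\le F(\delta)$, valid for all pairs with $D_2\le\ln 2$, can repair this. On a two-point space, give the accepted point mass $\delta\in(0,1)$ under $P^-$ and mass $\sqrt\delta$ under $P^+$. Then $e^{D_2} = 1+(1-\sqrt\delta)^2/(1-\delta)\le 2$, so $F(\delta)\ge\sqrt\delta$.
\end{remark}

\subsection{Schedule-Optimality (Theorem~2)}

The weights $n^s$ produced by the proof are exactly the right ones.

\begin{theorem}[Schedule-Optimality of the Truncation Bound]
\label{thm:sharp}
Let $1<\alpha<\infty$, $s=1/(\alpha-1)$ and $1\ge b_1\ge b_2\ge\cdots\ge0$.
\begin{enumerate}[(i)]
  \item If $\sum n^s b_n<\infty$, then $\sum\TPR_n<\infty$ for every pair $P^+\ll P^-$ with $D_\alpha<\infty$ and all classifiers with $\delta_n\le b_n$.
  \item If $\sum n^s b_n=\infty$, then there are a pair $P^+\ll P^-$ on $\R$ with $D_\alpha<\infty$ and classifiers with $\delta_n=b_n$ such that $\sum\TPR_n=\infty$.
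\end{enumerate}
\end{theorem}

Part~(i) is immediate from~\eqref{eq:main}. The example for part~(ii) is constructed in Appendix~\ref{app:sharp}.

\begin{corollary}[Sharpness of the Order]
\label{cor:endpoint}
For every $p>1$, Theorem~\ref{thm:main} becomes false if $\alpha=p/(p-1)$ is allowed.
\end{corollary}

\begin{proof}
Here $s=p-1$. Apply part~(ii) to $b_n=n^{-p}$, for which $\sum n^sb_n=\sum 1/n=\infty$.
\end{proof}

\begin{remark}[On the counting theorem]
Theorem~4 of~\cite{scrivens} asserts bounded utility for $\delta_n=c/n^p$ assuming only that $D_\alpha<\infty$ for \emph{some} $\alpha>1$. By Corollary~\ref{cor:endpoint}, that assumption is insufficient. The condition $\alpha>p/(p-1)$ restores bounded utility.
\end{remark}

\section{Discussion}

\subsection{Comparison with Earlier Proofs}
\label{sec:comparison}

The table lists what each route needs besides the definition of $D_\alpha$, integration of nonnegative sums, and convergence of $\sum n^{-q}$ for $q>1$.

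\begin{center}
\small
\begin{tabular}{lll}
\toprule
Route & Tool invoked & Intermediate result \\
\midrule
H\"{o}lder \cite[Theorem~1]{scrivens} & H\"{o}lder's inequality & Per-step power bound \\
Data processing \cite{erven,liu} & Data processing inequality & Per-step power bound \\
Counting \cite[Theorem~4]{scrivens} & Neyman--Pearson lemma & Finite negative moment of a $p$-value \\
Truncation (Theorem~\ref{thm:main}) & None & The case split of Step~1 \\
\bottomrule
\end{tabular}
\end{center}

The H\"{o}lder proof is already short once that inequality is granted, especially if its dispensable passage to an intermediate order is removed. The saving lies in what the proof rests on. H\"{o}lder's inequality and data processing are themselves theorems, usually proved from Young's and Jensen's inequalities. The truncation proof has no such layer beneath it. Nor does it reprove the per-step power bound in other words: that bound never appears, and the remark after Theorem~\ref{thm:main} shows that summing it cannot yield~\eqref{eq:main}.

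\subsection{When the Argument Does Not Apply}

\begin{enumerate}[leftmargin=*]
  \item \textbf{Changing distributions.} Step~2 needs the same pair $(P^+,P^-)$ at every step, as is assumed in \cite[Theorem~1]{scrivens}. If the pair varies, a per-step bound is the natural tool. Appendix~\ref{app:perstep} recovers the usual one, with its exact constant, from the same split.
  \item \textbf{Numerical ceilings.} Theorem~\ref{thm:sharp} concerns convergence only. The value of~\eqref{eq:main} can exceed the H\"{o}lder estimate, for example when $c$ is small.
  \item \textbf{Other results of~\cite{scrivens}.} The verification construction and the finite-horizon ceiling are separate statements, which we do not treat.
\end{enumerate}

\section{Conclusion}

The safety--utility impossibility follows by truncating $L^{\alpha-1}$ at level $n$ in step $n$. Below the cutoff, utility is at most $n^{1/(\alpha-1)}$ times risk. Above it, the utility of all steps together is at most $e^{(\alpha-1)D_\alpha}$. The resulting condition on the schedule includes the original power laws and is best possible among nonincreasing schedules.

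\appendix

\section{Proof Details}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Construction for Theorem~\ref{thm:sharp}(ii)}
\label{app:sharp}

\textbf{Setup.} Let $P^-$ be uniform on $(0,1]$ and let $A_n=(0,b_n]$, so that $\delta_n=b_n$. If $b_n\not\to0$, take $P^+=P^-$. Otherwise the disjoint intervals $I_n=(b_{n+1},b_n]$ satisfy $A_j=\bigcup_{n\ge j}I_n$. Put $a_n=n^{s+1}|I_n|$ and $S_n=1+a_1+\dots+a_n$, with $S_0=1$. Then $S_n\to\infty$, because
\[
\sum_n a_n \ge \sum_n |I_n|\sum_{j\le n}j^s = \sum_j j^s b_j=\infty .
\]
Define $f=n^s/S_n$ on $I_n$, and $f=0$ outside these intervals.

\textbf{Finite divergence.} Since $s\alpha=s+1$,
\[
\int f^\alpha\,dP^- = \sum_n \frac{a_n}{S_n^\alpha} \le \sum_n\int_{S_{n-1}}^{S_n}\frac{dt}{t^\alpha} = \frac{1}{\alpha-1}.
\]
The number $Z=\int f\,dP^-$ is finite because $f\le1+f^\alpha$, and positive because some $I_n$ has positive length. Thus $dP^+=(f/Z)\,dP^-$ defines a probability distribution with $D_\alpha<\infty$.

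\textbf{Infinite utility.} A point of $I_n$ belongs to exactly $n$ of the sets $A_j$, so
\[
\sum_j\TPR_j=\sum_n n\,P^+(I_n)=\frac1Z\sum_n\frac{a_n}{S_n}.
\]
For each fixed $m$ we have $\sum_{n=m+1}^{N}a_n/S_n\ge(S_N-S_m)/S_N$, which tends to $1$ as $N\to\infty$. Every tail of the series is therefore at least $1$, and the series diverges. \qed

\subsection{Recovering the Per-Step Bound}
\label{app:perstep}

Let $M=e^{(\alpha-1)D_\alpha}<\infty$, $\beta=1-1/\alpha$ and $C_\alpha=M^{1/\alpha}$. We derive the known bound $\TPR\le C_\alpha\delta^\beta$ for a single acceptance set~$A$. For a related derivation of a R\'{e}nyi bound from a variational formula for the power of a test, see~\cite{elkayam}.

If $\delta=0$, then $\TPR=0$ by absolute continuity. Otherwise, split at $L=t$, where $t=(M/\delta)^{1/\alpha}$. Markov's inequality for $L^{\alpha-1}$ gives
\[
\TPR\le t\delta+P^+(L>t)\le t\delta+Mt^{1-\alpha}=2C_\alpha\delta^\beta .
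\]
The standard tensor power trick removes the factor~$2$. Passing to the set $A^m$ and the $m$-fold product distributions raises each of $\TPR$, $\delta$ and $M$ to the $m$th power. Hence $\TPR\le2^{1/m}C_\alpha\delta^\beta$ for all $m$, and we let $m\to\infty$. \qed

\end{document}
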